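\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Newton Radius of First-Order Reed-Muller Codes
in an Even Number of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ even, we show that the heaviest uniquely correctable error of the
first-order Reed-Muller code of length $2^n$ has weight
$2^{n-1}-2^{n/2-1}-n/2+O(\log n)$. The proof rests on a stability theorem:
for $j=O(n)$ and $n$ even and large, a Boolean function whose nonlinearity
is $j$ less than the maximum differs from a bent function in at most $j^2$
points.
\end{abstract}

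\section{Introduction}

Let $RM(n,r)$ denote the binary Reed-Muller code of length $2^n$ and order
$r$. An error is unambiguously correctable when the transmitted codeword is
strictly closer to the received word than every other codeword.

Dib and Rodier \cite{dr}, extending work of Helleseth, Kl\o ve and
Levenshtein \cite{hkl}, proved for fixed $r$ that almost all errors of weight
below
$$2^{n-1}-c\sqrt{2^{n-1}\tbinom nr\ln 2}$$
are unambiguously correctable if $c>1$, and that almost no error above this
weight is if $c<1$. Typical errors have since been studied for growing orders
as well \cite{asw,ss,as}. These theorems leave room for exceptional errors on
both sides. The first uncorrectable errors appear at half the minimum
distance, and Yasunaga and Fujiwara \cite{yf} studied their number near that
weight. Here we ask how far the second theorem of \cite{dr} can be improved:
from which weight on does ``almost no error'' become ``no error''?

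The largest weight $\nu$ of an unambiguously correctable error is called the
Newton radius. It was introduced by Helleseth and Kl\o ve \cite{hk}, who
bounded or computed it for several classes of codes. A linear code of
dimension $k$ and covering radius $\rho$ satisfies $\rho-k\le\nu\le\rho$
(see \cite{hk,gk}), so the problem is to find the gap $\rho-\nu$. We treat
$RM(n,1)$ with $n$ even. Its covering radius is
$$\rho=2^{n-1}-2^{n/2-1},$$
and it is reached by the bent functions \cite{ro}. The general inequality
gives $0\le\rho-\nu\le n+1$, and we know of no earlier proof that the gap is
unbounded.

We show that the gap is $n/2+O(\log n)$. For large $n$ we also find the exact
minimum number of codewords nearest to a word at distance $\rho-j$ from the
code, for $1\le j\le n/2-2\log_2n$. The examples are elementary, and the work
lies in proving that no word does better. For this we show that the words at
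distance $\rho-O(n)$ from the code are small perturbations of bent functions.

This has a consequence for balanced functions. The best upper bound on their
nonlinearity that we know of is $\rho-2$, due to Seberry, Zhang and Zheng
\cite{szz}. We obtain $\rho-Cn$ for every constant $C$, once the even integer
$n$ is large enough.

\section{Presentation}

From now on $n\ge4$ is even and $h=2^{n/2-1}$, so that $\rho=2^{n-1}-h$.
Words of length $2^n$ are identified with Boolean functions on $\F^n$. We
write $wt$ for the Hamming weight.

\subsection{Unambiguous errors}

The weight of a coset $f+RM(n,1)$ is the least weight of its elements. It is
the nonlinearity $NL(f)$. We call every element of that weight a
\emph{leader}. The leaders correspond to the codewords nearest to $f$, and an
error is unambiguously correctable exactly when it is the only leader of its
coset.

If $e$ is such an error and the support of $e'$ is contained in that of $e$,
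then every nonzero codeword $g$ satisfies
$$wt(e'+g)\ge wt(e+g)-wt(e)+wt(e')>wt(e').$$
So there are unambiguously correctable errors of every weight up to $\nu$.

\subsection{Fourier coefficients}

We write $\E$ for the mean, and $\E_H$ for the mean over a set $H$. Let
$\chi_x(a)=(-1)^{a\cdot x}$. For a real function $F$ on $\F^N$ put
$$\widehat F(x)=\E[F\chi_x],\qquad \|F\|_A=\sum_x|\widehat F(x)|.$$
We say that $F$ is \emph{integral} if all its Fourier coefficients are
integers. In that case $\|F\|_A\le\E F^2$ by Parseval's identity.

A \emph{flat} is an affine subspace. We identify a flat $H$ with
$\F^{\dim H}$. If $H$ has codimension $i$, each Fourier coefficient of
$F|_H$ is a signed sum of $2^i$ coefficients of $F$, and these sums involve
disjoint sets of coefficients. Hence restriction to $H$ preserves
integrality, does not increase $\|\cdot\|_A$, and multiplies
$\max|\widehat F|$ by at most $2^i$.

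We shall also use uniformly random affine maps between binary spaces. Such a
map sends affinely independent points, in particular any three distinct
points, to independent uniform points.

\subsection{The spectrum of a coset}

To a Boolean function $f$ we attach half of its Walsh transform,
$$Y_f(a)=\frac12\sum_{x\in\F^n}(-1)^{f(x)+a\cdot x}.$$
The weights in the coset of $f$ are the numbers $2^{n-1}\pm Y_f(a)$. So
$NL(f)=\rho-j$ means that $\max|Y_f|=h+j$, and the number of leaders is the
number of points where this maximum is reached. Since
$\widehat{Y_f}=(-1)^f/2$, we have
\begin{equation}\label{pars}
\E Y_f^2=h^2,\qquad \E(Y_f-Y_g)^2=wt(f+g),
\end{equation}
and the restriction of $Y_f$ to any proper flat is integral. The function $f$
is \emph{bent} when $|Y_f|=h$ everywhere.

\section{The results}

The last unambiguously correctable errors lie about $n/2$ below the covering
radius.

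\begin{thm}\label{newton}
For all sufficiently large even $n$, the Newton radius $\nu$ of $RM(n,1)$
satisfies
$$\rho-\frac n2-1\ \le\ \nu\ <\ \rho-\frac n2+2\log_2n .$$
The first inequality holds for every even $n\ge4$.
\end{thm}

Closer to the covering radius, the least possible ambiguity can be computed
exactly.

\begin{thm}\label{leaders}
Let $n$ be even and sufficiently large, and let $j$ be an integer with
$1\le j\le n/2-2\log_2n$. The least number of leaders of a coset of $RM(n,1)$
of weight $\rho-j$ is
$$2^{n-j}-2^{n/2-1}.$$
\end{thm}

Both theorems come from the following description of these cosets.

\begin{thm}\label{stab}
For every $C\ge1$ there is an $n_0$ with the following property. If
$n\ge n_0$ is even and $NL(f)=\rho-j$ with $j\le Cn$, then there is a bent
function $g$ such that $wt(f+g)\le j^2$.
\end{thm}

The bound $j^2$ is attained when $j$ is a power of $2$ (Section
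\ref{examples}). The values of $n_0$ given by the proof are very large, and
we have not tried to estimate them.

\section{Proof of Theorem \ref{stab}. Words far from the code are nearly bent}

We reduce $Y_f$ modulo powers of $2$. Say that a real function $R$ on $\F^N$
has \emph{level} $d$ if $|R|\le2^{d-1}$ and the restriction of $R$ to every
flat of dimension at most $d$ is integral. This property passes to
restrictions to flats. Define the \emph{energy} of $R$, and the part of it
due to small values, by
$$K(R)=2^{-d}\,\E R^2,\qquad
K^\eta(R)=2^{-d}\,\E\big[R^2\,\one(|R|<\eta2^d)\big].$$

For $1\le d\le n/2-1$, let $R_d(a)$ be a residue of $Y_f(a)$ modulo $2^d$ of
least absolute value. A function with values in $2^d\Z$ is integral on every
flat of dimension at most $d$. Hence $R_d$ has level $d$.

Put $b=\lfloor n/32\rfloor$. The main step is the following proposition.

\begin{prop}\label{scale}
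Fix $C\ge1$. If $n$ is large and $NL(f)=\rho-j$ with $1\le j\le Cn$, then
$K(R_d)\le1/20$ for some $d$ with $3b<d\le4b$.
\end{prop}

Before proving it, we study functions of level $d$ in general.

\subsection{Case where the energy is small}

Here local integrality implies global integrality. Detecting a sparse
spectrum through random restrictions is an idea from property testing, see
\cite{go}.

\begin{lem}\label{rigid}
If $R$ has level $d$ and $K(R)\le1/20$, then $R$ is integral. In particular
$\|R\|_A\le2^d$.
\end{lem}

\begin{proof}
Put $T=2^d$ and $K=K(R)$. Let $P$ be obtained by rounding each Fourier
coefficient of $R$ to a nearest integer. Then
$|\widehat P|\le4\widehat R^{\,2}$, so $|P|\le4TK$. The function $F=R-P$
therefore satisfies
$$|\widehat F|\le\tfrac12,\qquad |F|\le T\big(\tfrac12+4K\big),\qquad
\sigma^2:=\E F^2\le TK .$$

Let $\phi:\F^d\to\F^N$ be a random affine map. On the image of $\phi$, the
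function $F$ is an integer combination of characters, so $F\circ\phi$ is
integral. As $z^2\le z^4$ for every integer $z$,
$$\sigma^2=\E_\phi\sum_x\widehat{F\circ\phi}(x)^2
\le\E_\phi\sum_x\widehat{F\circ\phi}(x)^4
=\E_{u_1+u_2+u_3+u_4=0}\ \E_\phi\prod_{i=1}^4F(\phi(u_i)).$$
There are three kinds of quadruples.
\begin{itemize}
\item If the $u_i$ are distinct, the inner mean is
$\sum_x\widehat F(x)^4\le\sigma^2/4$.
\item If they form two different pairs of equal points, it is $\sigma^4$.
This has probability at most $3/T$.
\item If they are all equal, it is $\E F^4$. This has probability $T^{-2}$.
\end{itemize}
Consequently
$$\sigma^2\le\Big(\tfrac14+3K+\big(\tfrac12+4K\big)^2\Big)\sigma^2
\le0.89\,\sigma^2 .$$
So $R=P$, and $\|R\|_A\le\E R^2\le T$.
\end{proof}

\subsection{Case where the energy is bounded}

We show that a bounded energy carried by large values cannot be evenly spread
over all hyperplanes, unless it is small. Put $\kappa=10^{-4}$.

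\begin{lem}\label{bias}
For all $L\ge1$ and $\eta>0$ there are $\gamma>0$ and $d_0$ with the
following property. If $R$ has level $d\ge d_0$ and
$$1/20<K(R)\le L,\qquad K^\eta(R)\le\kappa,$$
then $w=2^{-d}R^2$ satisfies $|\widehat w(x)|\ge\gamma$ for some $x\ne0$.
\end{lem}

\begin{proof}
Put $T=2^d$ and $K=K(R)$, and suppose that $|\widehat w(x)|<\gamma$ for all
$x\ne0$. Let $\phi:\F^{d+1}\to\F^N$ be a random affine map, and set
$$\theta_u=\frac{R(\phi(u))}T,\qquad Z=\{u:|\theta_u|\ge\eta\},\qquad
\Sigma=\sum_u\theta_u^2,\qquad \Sigma'=\sum_{u\notin Z}\theta_u^2 .$$

The $2T$ variables $\theta_u$ are pairwise independent and lie in
$[-1/2,1/2]$. So $\Sigma$ has mean $2K$ and variance at most $K/2$, and the
Paley-Zygmund inequality gives
$$\Pr(\Sigma\ge K)\ge\frac{K^2}{4K^2+K/2}\ge\frac1{14}.$$
Let $t_0=\lceil100L/\eta^2\rceil$. Since $\E\Sigma'\le2\kappa$ and
$\E|Z|\le2L/\eta^2$, Markov's inequality gives
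$$\Pr(\Sigma'\ge1/100)\le1/50,\qquad \Pr(|Z|>t_0)\le1/50 .$$

A minimal affinely dependent subset of $\F^{d+1}$ has even size $t\ge4$ and
sum zero. There are at most $(2T)^{t-1}$ such subsets of size $t$. The image
of one of them under $\phi$ is a uniform $t$-tuple of sum zero. As $u\in Z$
means $w(\phi(u))\ge T\eta^2$, this subset lies in $Z$ with probability at
most
$$(T\eta^2)^{-t}\sum_x\widehat w(x)^t
\le(T\eta^2)^{-t}\big(L^t+\gamma^{t-2}TL\big),$$
where we used $\E w^2\le TL$. So the probability that $Z$ contains an
affinely dependent set of size at most $t_0$ is at most
$$\sum_{t=4}^{t_0}\Big(\frac2{\eta^2}\Big)^t
\Big(\frac{L^t}T+\gamma^{t-2}L\Big).$$
We choose $\gamma$ and $d_0$ so that this is at most $1/50$.

Since $3/50<1/14$, we can fix a map $\phi$ for which $Z$ is affinely
independent, $\Sigma'<1/100$ and $\sum_{u\in Z}\theta_u^2>1/25$. Now let
$\ell$ be a random affine Boolean function on $\F^{d+1}$, with its values
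read as the integers $0$ and $1$. Put
$$X=\sum_{u\in Z}\ell(u)\theta_u,\qquad
X'=\sum_{u\notin Z}\ell(u)\theta_u .$$
The sum of the $\theta_u$ over an affine hyperplane is the mean of $R$ over a
flat of dimension at most $d$, hence an integer. So $X+X'$ is always an
integer, and $|\E e^{2\pi iX}|=|\E e^{2\pi iX'}|$.

The bits $\ell(u)$ for $u\in Z$ are independent, so
$$|\E e^{2\pi iX}|=\prod_{u\in Z}\cos(\pi\theta_u)
\le\exp\Big(-\frac{\pi^2}2\sum_{u\in Z}\theta_u^2\Big)<0.83 .$$
All the bits $\ell(u)$ are pairwise independent, so $X'$ has variance
$\Sigma'/4$ and
$$|\E e^{2\pi iX'}|\ge\E\cos\big(2\pi(X'-\E X')\big)
\ge1-\frac{\pi^2}2\Sigma'>0.95 .$$
This is a contradiction.
\end{proof}

We now split the space until the energy is small on most pieces. The argument
is of the kind used for arithmetic regularity lemmas \cite{gr}.

\begin{lem}\label{split}
For all $L_0\ge1$, $0<\eps<1$ and $\eta>0$ there are $D$ and $d_0$ with the
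following property. Let $R$ have level $d\ge d_0$, with $K(R)\le L_0$ and
$K^\eta(R)\le\eps\kappa$. Then the space has a partition into flats $H$ of
codimension at most $D$, in which the flats with $K(R|_H)>1/20$ cover a
proportion at most $3\eps$.
\end{lem}

\begin{proof}
Put $L=L_0/\eps$, take $\gamma$ and $d_0$ from Lemma \ref{bias}, and let
$D=\lceil4L^2/(\gamma^2\eps)\rceil$. Start from the whole space. Whenever a
flat $H$ has codimension less than $D$ and satisfies
$$1/20<K(R|_H)\le L,\qquad K^\eta(R|_H)\le\kappa,$$
cut it in two by the character that Lemma \ref{bias} provides. The energies
of the halves are $K(R|_H)\pm c$ with $\gamma\le c\le L$.

Follow the flats that contain a uniformly random point. Their energies form a
martingale with values in $[0,2L]$, which moves by at least $\gamma$ at each
cut. By orthogonality of the increments, the expected number of cuts is at
most $4L^2/\gamma^2$. So the codimension reaches $D$ with probability at most
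$\eps$. For the final flat $H$, the means of $K(R|_H)$ and $K^\eta(R|_H)$ are
$K(R)$ and $K^\eta(R)$. Hence each of the events $K(R|_H)>L$ and
$K^\eta(R|_H)>\kappa$ has probability at most $\eps$. In all other cases
$K(R|_H)\le1/20$.
\end{proof}

\subsection{Evaluation of the energies}

Until the end of Section \ref{endstab}, $C$ is fixed, $n$ is large and
$NL(f)=\rho-j$ with $1\le j\le Cn$. The terms $o(1)$ are uniform in $f$.
Write
$$Y_f=G\cdot(h+\delta),$$
where $G=\pm1$ is the sign of $Y_f$ (with $G=1$ at its zeros) and
$\delta=|Y_f|-h$. The function $\delta$ takes integer values in $[-h,j]$, and
(\ref{pars}) becomes
\begin{equation}\label{mean}
\E\Big[\delta+\frac{\delta^2}{2h}\Big]=0 .
\end{equation}
Thus $-\E\delta\le\frac12\E|\delta|$. Since $|\delta|\le2j-\delta$, we obtain
the first of the inequalities
\begin{equation}\label{basic}
\E|\delta|\le4j,\qquad \max|\widehat G|\le\frac{5j}h .
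\end{equation}
The second follows from the first, because $hG=Y_f-G\delta$. For
$d\le n/2-1$ the number $h$ is a multiple of $2^d$, so
\begin{equation}\label{res}
GR_d\equiv\delta\pmod{2^d},\qquad |R_d|\le\min(|\delta|,2^{d-1}).
\end{equation}
If moreover $d>b$, then $j<2^{d-1}$. So $GR_d-\delta$ is a multiple of $2^d$
greater than $-2^d$, that is
\begin{equation}\label{side}
\delta\le GR_d .
\end{equation}

By (\ref{basic}), the function $G$ is nearly orthogonal to every short sum of
characters. Together with (\ref{side}), this controls the large values of
$\delta$. Put $\tau_d=|\delta|\,\one(|\delta|>2^{d+1})$.

\begin{lem}\label{tail}
Fix $D$ and let $b<d\le4b$. Suppose that $\F^n$ is partitioned into flats $H$
of codimension at most $D$, and that those with $K(R_d|_H)>1/20$ cover a
proportion at most $\alpha$. Then
$$\E\tau_d\le8\alpha j+o(1).$$
\end{lem}

\begin{proof}
Put $\psi=\delta+\delta^2/(2h)+\tau_d/4$. By (\ref{mean}),
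$\E\psi=\E\tau_d/4$. We claim that at every point
\begin{equation}\label{two}
\psi\le2j\qquad\hbox{and}\qquad\psi\le GR_d+2^d|\delta|/h .
\end{equation}
Where $\tau_d>0$ we have $-h\le\delta<-2^{d+1}$, so
$\psi\le-|\delta|/4<-2^{d-1}$, which gives both bounds. Where $\tau_d=0$, the
first bound follows from $-h\le\delta\le j$. The second follows from
(\ref{side}) and $|\delta|\le2^{d+1}$.

On a flat $H$ with $K(R_d|_H)\le1/20$, Lemma \ref{rigid} and (\ref{basic})
give
\begin{equation}\label{orth}
\big|\E_H[GR_d]\big|\le2^d\cdot2^D\cdot\frac{5j}h=o(1),
\end{equation}
since $d\le n/8$. Use the second bound of (\ref{two}) on these flats and the
first bound on the others. As $2^d\,\E|\delta|/h=o(1)$, we get
$\E\psi\le2\alpha j+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{scale}]
For every real $y$ and every $\eta>0$,
\begin{equation}\label{geo}
\sum_{d\ge0}\min\big(y^22^{-d},\,\eta^22^d\big)\le4\eta|y|,
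\end{equation}
as one sees by cutting the sum at $2^d=|y|/\eta$. Choose the constants
$$L_0=1056\,C,\qquad \eps=\frac1{100L_0},\qquad \eta=\frac{\eps\kappa}{L_0}.$$
For large $n$ we have $b\ge n/33$, so $32j\le L_0b$.

We first find a level of bounded energy. By (\ref{res}), (\ref{basic}), and
(\ref{geo}) applied with $1$ and with $\eta$,
$$\sum_{b<d\le2b}\Big(K(R_d)+\frac{K^\eta(R_d)}\eta\Big)
\le8\,\E|\delta|\le L_0b .$$
So some $d_1$ with $b<d_1\le2b$ satisfies $K(R_{d_1})\le L_0$ and
$K^\eta(R_{d_1})\le\eps\kappa$. Lemmas \ref{split} and \ref{tail} then give
$$\E\tau_{d_1}\le24\eps j+o(1).$$

Now let $3b<d\le4b$. The points with $|\delta|\le2^{d_1+1}$ contribute at
most $2^{-b}\,\E|\delta|=o(1)$ to $K(R_d)$. The other points contribute at
most $\E\min(\tau_{d_1}^22^{-d},2^d)$. By (\ref{geo}), the average of
$K(R_d)$ over these $b$ values of $d$ is at most
$$\frac{4\,\E\tau_{d_1}}b+o(1)\le3\eps L_0+o(1)<\frac1{20}.\qedhere$$
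\end{proof}

\subsection{End of the proof of Theorem \ref{stab}}\label{endstab}

If $j=0$ then $f$ is bent. Otherwise take $d$ from Proposition \ref{scale}.
By Lemma \ref{rigid}, $R_d$ is integral and $\|R_d\|_A\le2^{n/8}$. Lemma
\ref{tail} with the trivial partition gives $\E\tau_d=o(1)$. Therefore
\begin{equation}\label{square}
\E\delta^2\le2^{d+1}\,\E|\delta|+h\,\E\tau_d=o(h).
\end{equation}

Let $P=R_{n/2-1}$, the residue of $Y_f$ modulo $h$. Its energy is $o(1)$ by
(\ref{res}) and (\ref{square}), so $P$ is integral by Lemma \ref{rigid}. The
function $G^*=(Y_f-P)/h$ is a nearest integer to $Y_f/h$, so at each point it
equals $G$ or $0$. The Fourier coefficients of $hG^*$ lie in $\Z+\frac12$.
Hence $|\widehat{G^*}(x)|\ge2^{-n/2}$ for all $x$, and
$$1\ge\E(G^*)^2=\sum_x\widehat{G^*}(x)^2\ge1 .$$
Equality holds throughout, so $G^*=G$ and $|\widehat G|=2^{-n/2}$. Define $g$
by $(-1)^g=2^{n/2}\widehat G$. Then $Y_g=hG$, so $g$ is bent, and
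\begin{equation}\label{form}
P=Y_f-Y_g=G\delta .
\end{equation}
The coefficients of $P$ are $\pm1$ on the support of $f+g$ and $0$ elsewhere.
With $s=wt(f+g)$ we thus have $s=\|P\|_A=\E\delta^2$.

It remains to bound $s$. By (\ref{side}), (\ref{mean}), (\ref{orth}) and
(\ref{square}),
$$\E|R_d-P|=\E[GR_d-\delta]=\E[GR_d]+\frac{\E\delta^2}{2h}=o(1).$$
So the Fourier coefficients of $R_d-P$ are integers of absolute value less
than $1$. Hence $P=R_d$ and $s\le2^{n/8}$. This gives
$$|\E\delta^3|=\big|\E[GP^3]\big|\le2^{-n/2}s^3=o(1).$$
Finally $\delta\le j$ and $\E\delta\le0$, so
$$0\le\E\big[(j-\delta)(j+\delta)^2\big]
=j^3+j^2\,\E\delta-js-\E\delta^3\le j(j^2-s)+o(1).$$
As $j\ge1$ and $s$ are integers, $s\le j^2$. \qed

\subsection{A corollary on balanced functions}

\begin{cor}
For every $C\ge1$ and all sufficiently large even $n$, every balanced Boolean
function of $n$ variables has nonlinearity less than
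$2^{n-1}-2^{n/2-1}-Cn$.
\end{cor}

\begin{proof}
A bent function has weight $2^{n-1}\pm h$. Its distance to a balanced
function is therefore at least $h$, which exceeds $(Cn)^2$ for large $n$.
\end{proof}

The balanced functions of Dobbertin \cite{do}, which he conjectured to be
optimal, have nonlinearity $\rho-O(2^{n/4})$. The corollary is still far from
that value.

\section{The number of leaders of a coset}

We shall raise the mean of an integral function by restricting it to
hyperplanes. This way of adding two Fourier coefficients is used for parity
decision trees in \cite{stv,twxz}.

\begin{lem}\label{merge}
Let $Q$ be an integral function on a flat $H$, with mean $c$. If $Q$ is not
constant, some affine hyperplane $H'$ of $H$ satisfies $\E_{H'}Q\ge c+1$. If
$Q(a_0)>c$ for a given $a_0\in H$, then $H'$ can be chosen to contain $a_0$.
\end{lem}

\begin{proof}
Write $Q=c+\sum_{x\ne0}c_x\chi_x$ on $H$. The mean of $Q$ on
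$\{\chi_x=\pm1\}$ is $c\pm c_x$, and the $c_x$ are integers. This proves the
first claim. For the second, take $a_0$ as the origin of $H$. Then
$\sum c_x>0$, so some $c_x$ is at least $1$.
\end{proof}

\subsection{Proof of Theorem \ref{leaders}. The lower bound}

Let $NL(f)=\rho-j$ with $1\le j\le n/2-2\log_2n$. By (\ref{form}) and the
lines around it,
$$|Y_f|=h+GP,\qquad |\widehat G|=2^{-n/2},\qquad \|P\|_A\le j^2,$$
where $P$ is integral. We have $GP\le j$, and we must count the points of
equality. Let $a_0$ be one of them.

The sum $\sum_xG(a_0)\chi_x(a_0)\widehat P(x)$ equals $j$, so one of its
terms is at least $1$. For the corresponding $x$ put
$$\chi=G(a_0)\chi_x(a_0)\chi_x,\qquad Q=P\chi,\qquad \Gamma=G\chi .$$
Then $Q$ is integral, $\E Q\ge1$, $Q(a_0)=j$ and $\Gamma Q=GP$. Apply Lemma
\ref{merge} at $a_0$ as long as the mean is less than $j$. We reach a flat
$H$ of codimension $i\le j-1$ with $\E_HQ\ge j$.

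We claim that $Q=j$ on all of $H$. If not, then $H$ itself, or a hyperplane
of $H$ given by Lemma \ref{merge}, is a flat $H'$ of codimension at most $j$
on which $Q$ has mean $c\ge j+1$. The Fourier coefficients of $\Gamma|_{H'}$
have absolute value at most $\beta=2^{j-n/2}\le n^{-2}$. Since $Q\le j$
wherever $\Gamma=1$,
\begin{align*}
0\le\E_{H'}\big[(1+\Gamma)(j-Q)\big]
&=(j-c)(1+\E_{H'}\Gamma)-\E_{H'}\big[\Gamma(Q-c)\big]\\
&\le-(1-\beta)+\beta j^2 .
\end{align*}
The last quantity is negative because $j\le n/2$. This proves the claim.

So every point of $H$ with $\Gamma=1$ gives a leader. Moreover
$$\Big|\sum_{a\in H}\Gamma(a)\Big|\le2^{n-i}\cdot2^{i-n/2}=2^{n/2}.$$
The number of these points is therefore at least
$$\frac{2^{n-i}-2^{n/2}}2\ge2^{n-j}-2^{n/2-1}.$$

\subsection{Examples}\label{examples}

We modify bent functions of the Maiorana-McFarland class (see \cite{ca}). Put
$p=n/2$ and write $x=(y,z)$ and $a=(u,v)$ with $y,z,u,v\in\F^p$. Let
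$e_1,\dots,e_p$ be the standard basis of $\F^p$.

\begin{prop}\label{ex}
Let $n\ge4$ be even. For $1\le j\le n/2$ there is a coset of weight $\rho-j$
with exactly $2^{n-j}-2^{n/2-1}$ leaders. There is also a coset of weight
$\rho-n/2-1$ with exactly one leader.
\end{prop}

\begin{proof}
For $1\le j\le p+1$ let $S=\{0,e_1,\dots,e_{j-1}\}$, and let $\varphi$ be a
Boolean function on $\F^p$ that vanishes on $S$. Put
$$f(y,z)=y\cdot z+\varphi(y)+\one(y\in S,\ z=0).$$
A direct computation gives
$$Y_f(u,v)=h\,(-1)^{u\cdot v+\varphi(v)}
-\Big(1+\sum_{i=1}^{j-1}(-1)^{u_i}\Big).$$
Thus $|Y_f|\le h+j$, with equality exactly when
$$u_1=\dots=u_{j-1}=0\qquad\hbox{and}\qquad u\cdot v+\varphi(v)=1 .$$
For $j\le p$ take $\varphi=0$. There are
$(2^{p-j+1}-1)2^{p-1}=2^{n-j}-2^{n/2-1}$ solutions. For $j=p+1$ take
$\varphi(y)=y_1y_2\cdots y_p$, which vanishes on $S$ since $p\ge2$. The only
solution is $u=0$, $v=(1,\dots,1)$.
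\end{proof}

\noindent{\bf Remark.} Let $j=2^t$ with $t<p$, and let $f$ be obtained by
complementing $y\cdot z$ on the subspace where $y_i=z_i=0$ for all $i>t$.
Then
$$Y_f(u,v)=h\,(-1)^{u\cdot v}-j\,(-1)^{u_1v_1+\dots+u_tv_t}.$$
So $|Y_f|$ takes the two values $h\pm j$, and $NL(f)=\rho-j$. By
(\ref{pars}), every bent function is at distance at least
$\E(|Y_f|-h)^2=j^2$ from $f$. The bound of Theorem \ref{stab} is therefore
sharp for these $j$.

\subsection{End of the proofs of Theorems \ref{newton} and \ref{leaders}}

The first part of Proposition \ref{ex} completes the proof of Theorem
\ref{leaders}. The second part gives $\nu\ge\rho-n/2-1$.

A coset of weight $\rho$ has $2^n$ leaders. For large $n$ and
$1\le j\le n/2-2\log_2n$, a coset of weight $\rho-j$ has more than one leader
by Theorem \ref{leaders}. Hence $\rho-\nu>n/2-2\log_2n$, which proves Theorem
\ref{newton}. \qed

\medskip
We do not know whether the logarithmic term can be removed, that is, whether
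$\nu=\rho-n/2-1$ for all large even $n$.

\end{document}
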